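# Exact Edge-Cost Clustering Without Examining Every Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two clusters are to be formed from $n$ points of $\mathbb{R}^d$, and each pair of points left in one cluster is charged its squared distance. The optimum is always cut out by a sphere. Schulman's exact algorithm examines all sphere partitions, in time $O(n^{d+1})$, and he asked whether optimality conditions could shorten this search.

We shorten it by a factor of nearly $n$, in every fixed dimension $d\ge2$. Our deterministic algorithm finds the optimum in time $O(n^d\log^{d+1}n\,\log(n\Delta))$, where $\Delta$ is the ratio of the largest to the smallest distance. The analysis rests on a packing theorem for nearly optimal partitions, and needs no bound on $k$-sets.

Two constructions accompany the algorithm. (a) For $d\ge3$, balls can cut out an antichain of $n^{d+1-o(1)}$ subsets. So the antichain property, which was the proposed route to a faster search, cannot by itself lower the exponent. (b) There can be $n^{d-\varepsilon}$ locally optimal partitions. So no method that examines all local optima can have exponent less than $d$.

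## Contents:

1. Introduction
2. Search process
3. Nearly optimal partitions
4. Examples
5. Discussion
6. Appendix: proof of theorem 14

# 1 Introduction

Let $T$ be a set of $n\ge2$ distinct points in $\mathbb{R}^d$, all of unit weight. The cost of a cluster $S\subseteq T$ is

$$\phi(S)=\sum_{\{x,y\}\subseteq S}|x-y|^2 .$$

We wish to choose $S$, with complement $\bar S=T-S$, so that $\phi(S,\bar S)=\phi(S)+\phi(\bar S)$ is least. This is $\ell_2^2$ min-sum 2-clustering, or equivalently max cut for squared Euclidean distances. We are concerned with its exact solution in a fixed dimension $d\ge2$.

Schulman [14] proved that the two clusters are strictly separated by a sphere whenever the partition is *2-stable*, that is, cannot be improved by moving one or two points. There are $O(n^{d+1})$ sphere partitions, and he showed how to evaluate them all in that much time. He also observed that stable clusters are, apart from ties, pairwise incomparable under inclusion. He asked whether this antichain property leads to a faster search, and pointed out its kinship with the $k$-set problem. To our knowledge the exponent $d+1$ has not been improved since.

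The $k$-set problem is a real obstacle. Suppose we were told the size of the optimal cluster. One would expect this to save a factor of $n$. Yet the general bounds on $k$-sets save only a power of $n$ that tends to $0$ as the dimension grows [2].

We obtain the full factor, up to logarithms. The runtime is $O(n^d\log^{d+1}n\,\log(n\Delta))$, where $\Delta$ is the spread of $T$ (theorem 10). For integer coordinates of $L$ bits, $\log\Delta=O(L)$. In the plane, for instance, a cubic runtime becomes nearly quadratic. Theorem 13 shows that for $d\ge3$ no bound on antichains could have lowered the exponent. Theorem 14 shows that no enumeration of the 2-stable partitions can have a smaller exponent than ours.

The argument has three parts.

(a) A branch and bound search retains only partitions that are nearly optimal in the global sense. With each it keeps a list of the points whose membership is undecided. The runtime is governed by the total length of these lists.

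(b) Each list can be charged to "anchors". These are data points at which the two clusters are almost equally attractive.

(c) At any one precision, a given point is an anchor of only about $n^{d-1}$ retained partitions. To show this we attach to each partition, in essence, the signed sum of the unit vectors from the anchor to the other points. On nearly optimal partitions this turns out to be a monotone map, with well separated values. After an adjustment the values lie on a sphere of radius $2n$ in $\mathbb{R}^d$, where they can be counted by area.

The search itself is simple, and we describe it first.

# 2 Search process

## 2.1 Preliminaries and related literature

Constants, including those implied by $O(\cdot)$, depend only on $d$ unless we say otherwise. Time counts arithmetic operations and comparisons. Products of vectors in $\mathbb{R}^T$ are taken coordinatewise.

For $\mu\in\mathbb{R}^T$ put

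$$t(\mu)=\sum_x\mu_x,\qquad a(\mu)=\sum_x\mu_x\,x,\qquad b(\mu)=\sum_x\mu_x|x|^2,$$

$$Q(\mu)=-\frac12\sum_{x,y}\mu_x\mu_y|x-y|^2=|a(\mu)|^2-t(\mu)\,b(\mu). \tag{1}$$

We identify a partition with the vector $\sigma$ that is $1$ on $S$ and $-1$ on $\bar S$. Then $Q(\sigma)=\phi(T)-2\phi(S,\bar S)$, so the task is to attain $V=\max_\sigma Q(\sigma)$. Since $Q$ is affine in each coordinate separately,

$$Q(\mu)\le V\qquad\text{for all }\mu\in[-1,1]^T. \tag{2}$$

In particular $V\ge0$, and both clusters of an optimal partition are nonempty. The effect of changing a partition is given by

$$Q(\sigma-\mu)=Q(\sigma)-\sum_x\mu_xf_\sigma(x)+Q(\mu), \tag{3}$$

where

$$f_\sigma(x)=-\sum_y\sigma_y|x-y|^2=2\langle a(\sigma),x\rangle-t(\sigma)|x|^2-b(\sigma).$$

Boros and Hammer [5] proved that optimal clusters are weakly separated by a sphere. Inaba, Katoh and Imai [9] proposed enumerating sphere partitions, and [14] supplied strict separation and the algorithm. In unbounded dimension the problem is NP-hard [1]; see [12] for the complexity of local search, and [7, 10] for approximation schemes. Antichains of planar ranges were studied by Pinchasi and Rote [13], who obtained a quadratic upper bound for convex pseudo-discs and, using [3], a nearly quadratic lower bound for halfplanes.

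Branch and bound on cubes is a standard device of global optimization [8]. Our count by area is modelled on the use of Lovász's lemma [11] and the $k$-set polytope [6] in bounding $k$-sets. We use one algorithm as a black box. Given $u$ vectors in $\mathbb{R}^{d+1}$, Bentley's method [4] counts, for each of them, the vectors that are smaller in every coordinate. It takes total time $O(u\log^d(2u))$.

## 2.2 Branching and filtering

Fix a cluster size $1\le j<n$, and let $t=2j-n$. For $\alpha\in\mathbb{R}^d$, the *score* of $x$ at $\alpha$ is $2\langle\alpha,x\rangle-t|x|^2$. A *top partition* at $\alpha$ places $j$ points of highest score in $S$, with ties broken arbitrarily. Every $\sigma$ with $t(\sigma)=t$ satisfies

$$\sum_x\sigma_x\big(2\langle\alpha,x\rangle-t|x|^2\big)-|\alpha|^2=Q(\sigma)-|a(\sigma)-\alpha|^2 . \tag{4}$$

Let $F(t,\alpha)$ be the maximum of (4) over such $\sigma$. It is attained precisely by the top partitions, and it is at most $V$. It follows that an optimal $\sigma$ is a top partition at $a(\sigma)$.

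A *node* of scale $s$ consists of a value of $t$ and an axis-parallel cube of side $s/d$. If $c$ is the lowest corner of the cube, the *simplex* of the node has vertices $c,c+se_1,\dots,c+se_d$. The simplex contains the cube, and lies within distance $s$ of the cube's center. The $2^d$ *children* of a node are obtained by halving its cube in every direction. Their simplices lie in the simplex of the parent.

At a given node, say that $x$ *dominates* $y$ if $x$ has the strictly higher score at each vertex of the simplex, and hence throughout it. Domination is a strict partial order, and it persists in all descendants.

Each node carries a decomposition $T=T_+\cup U\cup T_-$, such that every top partition, anywhere in the simplex, has $T_+\subseteq S$ and $T_-\subseteq\bar S$. We call $U$ the *list* of the node. For $T_+$ and $T_-$ we store only their sizes and their sums of $x$ and of $|x|^2$.

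Place the origin at a data point. For each $t$ there is one root, with $U=T$, whose cube is centered at the origin and has side $2n\max_x\|x\|_\infty$. This cube contains every $a(\sigma)$. The algorithm treats all nodes of one scale together, as follows.

1. *Filter* the decomposition that each node has inherited. Simultaneously move to $T_+$ each point of $U$ that dominates at least $n-j-|T_-|$ points of $U$, and move to $T_-$ each point of $U$ that is dominated by at least $j-|T_+|$ points of $U$.

2. Compute $F$ at the center of each node. If the node has $U=\emptyset$, *record* its partition $(T_+,T_-)$, by storing $t$, the center and the value of $Q$.

3. Let $F^*$ be the largest value of $F$ or $Q$ computed so far. A node *survives* if $U\ne\emptyset$ and its value of $F$ is at least $F^*-s^2/2$. Continue with the children of the survivors.

When no node survives, output the best recorded partition.

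The filter is valid. A top partition excludes exactly $n-j-|T_-|$ points of $U$ from $S$, and if it excludes $x$ then it also excludes everything $x$ dominates. The rule for $T_-$ is symmetric. By Bentley's method, steps 1 and 2 take time $O(|U|\log^dn)$ at a node that inherits the list $U$.

Although the filter looks only at the list, it loses nothing by doing so.

**Lemma 1** *If $x$ dominates at least $n-j$ points of $T$, or is dominated by at least $j$ points of $T$, then $x$ is not in the filtered list.*

**Proof:** By symmetry we treat the first case. Let $T_+,U,T_-$ be the inherited sets, and suppose $x\in U$. Call a point $y$ *high* if the union of $T_-$ with the set of points dominated by $y$ has at least $n-j$ members. Then $x$ is high. So is every point of $T_+$, because it was high when it was moved there.

Among $x$ and the points of $T_+$ dominated by $x$, choose a point $y$ that is minimal under domination. By transitivity $y$ dominates no point of $T_+$. Being high, it dominates at least $n-j-|T_-|$ points of $U$. Hence so does $x$. □

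**Lemma 2** *Every survivor of scale $s$ has $F\ge V-s^2$ at its center. When the search ends, every optimal partition has been recorded.*

**Proof:** Let $\sigma$ be optimal, and follow a chain of nodes with $t=t(\sigma)$ whose cubes contain $a(\sigma)$. By (4) each has $F\ge V-s^2/4$. Since $F^*\le V$, the chain survives until its list becomes empty. At that time $\sigma$ is recorded, since it is a top partition at $a(\sigma)$. This also shows that $F^*\ge V-s^2/4$ in every execution of step 3, which gives the first assertion. □

# 3 Nearly optimal partitions

It remains to bound the total length of the lists of the survivors of one scale. In sections 3.1–3.3 we choose the unit of length so that $s=1$.

## 3.1 Necessary conditions for near optimality

Consider a survivor with center $\alpha$. Fix a top partition $\sigma=(S,\bar S)$ at $\alpha$, and write $f=f_\sigma$. By lemma 2 and (4),

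$$Q(\sigma)\ge V-1,\qquad |a(\sigma)-\alpha|\le1 .$$

Let $\theta$ be the score at $\alpha$, minus a constant chosen so that $\theta\ge0$ on $S$ and $\theta\le0$ on $\bar S$. Then $f-\theta$ is an affine function whose gradient has length at most $2$. Also,

$$\theta(x)-\theta(y)>2|x-y|\quad\text{implies that $x$ dominates $y$.} \tag{5}$$

From (2) and (3) we obtain

$$Q(\xi\sigma)\le1+\sum_x\xi_x\sigma_xf(x)\qquad\text{for all }\xi\in[0,1]^T. \tag{6}$$

In particular, let $A'\subseteq S$ and $B'\subseteq\bar S$ have equal size, and let $u=\sum_{A'}x-\sum_{B'}x$. Taking for $\xi$ the indicator of $A'\cup B'$ gives

$$|u|^2\le1+2|u|+\sum_{A'\cup B'}|\theta(x)| . \tag{7}$$

**Definition 3** *The width of a survivor is the largest $m\in\{1,2,4,\dots\}$ such that each of $S$ and $\bar S$ contains at least $m$ points with $|\theta|\le10/m$.*

The width exists. For if $m=1$ failed, then $\theta(x)-\theta(y)>10$ for all $x\in S$ and $y\in\bar S$. Inequality (7) would give

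$$2|x-y|\le2+2\sqrt{2+\theta(x)-\theta(y)}<\theta(x)-\theta(y).$$

By (5) and lemma 1 the list would be empty.

**Lemma 4** *For a survivor of width $m$ there are a point $q$ and sets $A\subseteq S$, $B\subseteq\bar S$, each of size between $m/2$ and $m$, with the following properties. Write $r_x=|x-q|$.*

*(a) On $A\cup B$ we have $|\theta(x)|\le10/m$ and $r_x\le48d/m$.*

*(b) For all $x$, $|f(x)-\theta(x)|\le2r_x+O(1/m)$.*

**Proof:** Take sets $A_0\subseteq S$ and $B_0\subseteq\bar S$ of $m$ points each, as in definition 3. Match them in any way. Apply (7) to the matched pairs $(x,y)$ for which a chosen coordinate of $x-y$ has a chosen sign. This gives $|u|\le6$. Summing over the $2d$ choices, the matching has total length at most $12d$.

Averaging over matchings gives $\sum_{A_0\times B_0}|x-y|\le12dm$. So some $q\in B_0$ has $\sum_{A_0}r_x\le12d$, and then $\sum_{B_0}r_x\le24d$ by the triangle inequality. Markov's inequality yields $A$ and $B$.

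By (a), $Q(1_A)=-\phi(A)\ge-O(1)$. So (6) gives $\sum_Af\ge-O(1)$. Using (a) and the bound on the gradient of $f-\theta$, we conclude that $(f-\theta)(q)\ge-O(1/m)$. The same argument with $B$ gives $(f-\theta)(q)\le O(1/m)$, and (b) follows. □

The sets $A$ and $B$ can change sides cheaply. Therefore few distant points can do so, since moving them in the opposite direction would produce a large gain.

**Lemma 5** *There is a constant $C_1$ with the following property. Suppose that $G\ge1$ and $X\subseteq T$ satisfy*

$$\sum_{x\in X}\max\{0,\ |\theta(x)|-Gr_x\}\le G^2 .$$

*Then fewer than $m/8$ points of $X$ have $r_x\ge C_1G/m$, and the sum of $r_x^2$ over these points is $O(G^2/m)$.*

**Proof:** Let $\xi\in[0,1]^T$ be supported on those of the points in question that lie in $\bar S$, with $\sum\xi_x\le m/16$. Put $W=\sum\xi_xr_x^2$. If $C_1$ is large, then for $x$ in the support and $y\in A$ we have $|x-y|\ge r_x/2$ and $|f(x)|\le|\theta(x)|+3r_x$.

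Equation (1), with origin $q$, shows that $Q(\xi)\ge-mW/16$. Hence

$$Q(1_A-\xi)=Q(1_A)+Q(\xi)+\sum_x\sum_{y\in A}\xi_x|x-y|^2\ \ge\ \frac{mW}{16}-O(1).$$

On the other hand, (6) applied to $1_A+\xi$ bounds the same quantity above by

$$O(1)+G^2+(G+3)\sum_x\xi_xr_x\ \le\ O(G^2)+\frac{4mW}{C_1}.$$

So $mW=O(G^2)$, with a constant that does not depend on $C_1$ once $C_1$ is large.

If there were at least $m/16$ such points in $\bar S$, we could take $\sum\xi_x=m/16$. Then $mW\ge C_1^2G^2/16$, which is impossible for large $C_1$. So there are fewer, and we may take $\xi$ to be their indicator. The points in $S$ are treated in the same way, using $B$. □

Call $p\in T$ an *anchor* of the survivor if $r_p\le C_2/m$ and $|\theta(p)|\le C_2/m$. Here $C_2=3C$ and $C=4C_1+96d+10$.

**Proposition 6** *The length of a survivor's list is at most twice the number of its anchors.*

**Proof:** Apply lemma 5 with $G=2$ to the set $\{y:|\theta(y)|\le2r_y\}$. It shows that, with fewer than $m/8$ exceptions, every $y\in T$ satisfies $2r_y\le|\theta(y)|+4C_1/m$.

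Suppose $x\in S$ and $\theta(x)>2r_x+C/m$. By (5), $x$ dominates every unexceptional point of $\bar S$. It also dominates every point of $A$. These are at least $n-j$ points in all, so by lemma 1, $x$ is not in the list. The case $x\in\bar S$ is symmetric. Thus every listed point satisfies $|\theta(x)|\le2r_x+C/m$.

The listed points with $r_x\le C/m$ are therefore anchors. The others have $|\theta(x)|\le3r_x$, so by lemma 5 with $G=3$ there are fewer than $m/8$ of them. Finally, $A\cup B$ supplies at least $m$ anchors. □

## 3.2 Two partitions with a common anchor

Fix $p\in T$ and $m$, and consider the survivors of width $m$ that have $p$ as an anchor. Move the origin to $p$. This subtracts $tp$ from both $\alpha$ and $a(\sigma)$, and does not affect $Q$, $f$ or $\theta$. Now

$$\theta(x)=2\langle\alpha,x\rangle-t|x|^2+\theta(0).$$

By the definition of an anchor and lemma 4(b), both $\theta(0)$ and $b(\sigma)=-f(0)$ are $O(1/m)$.

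Let $0<\delta\le1$ be a constant, to be chosen below. Divide these survivors into $O(\delta^{-2})$ *classes*, so that within a class:

- the values of $\theta(0)$ differ by at most $\delta/m$, and so do the values of $b(\sigma)$;
- the same side, $S$ or $\bar S$, has fewer than $2m$ points with $|\theta|\le5/m$.

Such a side exists by the maximality of the width. In the rest of this subsection, implied constants do not depend on $\delta$.

Take two members of one class, with data $\alpha,\sigma,\theta$ and $\alpha',\sigma',\theta'$. Order them so that $t(\sigma)\ge t(\sigma')$, and put

$$v=\sigma-\sigma',\qquad g=a(v),\qquad \tau=t(v),\qquad G=|g|+2,\qquad M=\max\{m,\tau\}.$$

Let $D$ be the support of $v$. Note that $|\alpha-\alpha'|\le G$ and $|b(v)|\le\delta/m$.

**Lemma 7** *(a) $M\le mG^2$. (b) For a suitable constant $C_3$, and $R=C_3G/M$,*

$$\sum_{x\in D,\ |x|>R}|x|^2=O(G^2/M).$$

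**Proof:** Let

$$h(x)=\theta(x)-\theta'(x)=2\langle\alpha-\alpha',x\rangle-\tau|x|^2+h(0).$$

On $D$ we have $v_xh(x)/2=|h(x)|=|\theta(x)|+|\theta'(x)|$.

(a) Since $G\ge2$, we may assume $\tau\ge4m$. Then $S\cap\bar S'$ has at least $2m$ points. Whichever side the class specifies, one of these points has $h(x)>5/m$. But $h\le G^2/\tau+1/m$ everywhere. Hence $\tau\le mG^2$.

(b) By (a), $|b(v)|$ and $|h(0)|$ are at most $G^2/M$. Therefore

$$2\sum_D|h(x)|=2\langle\alpha-\alpha',g\rangle-\tau\,b(v)+\tau\,h(0)\le4G^2 .$$

If $M=\tau$, then $|h(x)|\ge\tau|x|^2/2$ whenever $|x|\ge8G/\tau$, and the claim follows. If $M=m$, we use $\sum_D|\theta|\le2G^2$ and apply lemma 5 to $D$, with $2G$ in place of $G$. Since $|q|\le C_2/m$, the distances $r_x$ and $|x|$ agree within a factor of two when $|x|>R$ and $C_3$ is large. □

We come to the central step. Define

$$\Psi(\sigma)=\sum_x\sigma_x\,x\int_{1/m}^\infty\frac{d\lambda}{\lambda^2+|x|^2}.$$

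Each term has length at most $\pi/2$. So $|\Psi(\sigma)|<2n$, however widely the distances in $T$ vary.

**Lemma 8** *For every constant $C_4$ there are positive constants $\delta,K,c$ with the following property. If two members of a class have $|g|\ge K$, and $g'$ is any vector with $|g'-g|\le C_4$, then*

$$\langle g',\ \Psi(\sigma)-\Psi(\sigma')\rangle\ \ge\ c\,m\,|g| .$$

**Proof:** Let $\bar\sigma=(\sigma+\sigma')/2$, and let $\omega\in[-1,1]^T$. Both vectors $\bar\sigma\pm\omega v/2$ lie in $[-1,1]^T$. By (2) and the parallelogram law,

$$2Q(\bar\sigma)+\tfrac12Q(\omega v)\le2V,\qquad 2Q(\bar\sigma)+\tfrac12Q(v)=Q(\sigma)+Q(\sigma')\ge2V-2 .$$

Hence $Q(\omega v)\le Q(v)+4\le|g|^2+\delta M/m+4$. For any reals $t,b$ and any $\lambda>0$ we have $tb\le(\lambda^2t+b)^2/(4\lambda^2)$. So (1) gives

$$|a(\omega v)|^2\ \le\ |g|^2+4+\frac{\delta M}{m}+\frac1{4\lambda^2}\Big(\sum_x\omega_xv_x(\lambda^2+|x|^2)\Big)^2 . \tag{8}$$

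We use (8) twice. Let

$$\omega^\lambda_x=\frac{|x|^2}{\lambda^2+|x|^2},\qquad g_\lambda=g-a(\omega^\lambda v)=\sum_xv_x\,x\,\frac{\lambda^2}{\lambda^2+|x|^2}.$$

First take $\omega=\omega^\lambda$. The sum in (8) is then exactly $b(v)$, which is small because the partitions share an anchor and a class. Expanding $|g-g_\lambda|^2$, we find

$$2\langle g,g_\lambda\rangle\ \ge\ |g_\lambda|^2-5-\frac{\delta M}{m}\qquad\text{for all }\lambda\ge1/m. \tag{9}$$

Next we show that $g_\lambda$ is close to $g$ when $\lambda$ is large. Let $\lambda\ge R$. Take $\omega_x=(\lambda/R)^2\omega^\lambda_x$ for $|x|\le R$, and $\omega_x=0$ otherwise. These values lie in $[0,1]$. By lemma 7 the sum in (8) is

$$(\lambda/R)^2\Big(b(v)-\sum_{|x|>R}v_x|x|^2\Big)=(\lambda/R)^2\,O(GR),$$

and the other terms on the right of (8) total $O(G^2)$. Hence $|a(\omega v)|=O(G\lambda/R)$. Dividing by $(\lambda/R)^2$, the points with $|x|\le R$ contribute $O(GR/\lambda)$ to $a(\omega^\lambda v)$. So do the remaining points, by lemma 7(b) and the inequality $|x|\,\omega^\lambda_x\le|x|^2/(2\lambda)$.

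We may assume $K\ge2$, so that $G\le2|g|$. We have shown that there is a constant $C_5$ for which $|g_\lambda|\ge|g|/2$ whenever $\lambda\ge C_5|g|/M$. Consequently

$$J:=\int_{1/m}^\infty|g_\lambda|^2\,\frac{d\lambda}{\lambda^2}\ \ge\ \frac14\min\Big\{m|g|^2,\ \frac{M|g|}{C_5}\Big\}\ \ge\ c_0\,(m|g|+M). \tag{10}$$

The last step uses $m\le M\le4m|g|^2$. The constant $c_0>0$ is independent of $\delta$ and $K$.

Now put $z=\Psi(\sigma)-\Psi(\sigma')=\int_{1/m}^\infty g_\lambda\,\lambda^{-2}d\lambda$. By Cauchy–Schwarz, $|z|\le\sqrt{mJ}$. Integrating (9) against $\lambda^{-2}d\lambda$ therefore gives

$$2\langle g',z\rangle\ \ge\ J-5m-\delta M-2C_4\sqrt{mJ}.$$

By (10), $m\le J/(c_0K)$ and $M\le J/c_0$. So for large $K$ and small $\delta$ the right side is at least $J/2$, which is at least $c_0m|g|/2$. □

## 3.3 Few nodes share an anchor

**Proposition 9** *At any one scale, the number of survivors of width $m$ having a given anchor is $O(m\,(n/m)^{d-1})$.*

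**Proof:** We keep the origin at the anchor. Let $N=n/m$. Since $b(\sigma)=O(1/m)$, each of these survivors satisfies

$$|a(\sigma)|^2=Q(\sigma)+t(\sigma)b(\sigma)=V+O(N). \tag{11}$$

If $V>N^2$, this places $a(\sigma)$ within a constant distance of the sphere of radius $\sqrt V$ about the origin. Let $C_4$ be twice that constant. Take $\delta$ and $K\ge\max\{2,C_4\}$ from lemma 8. There are $O(1)$ classes, so it suffices to count one of them.

Choose a maximal subfamily $\mathcal P$ of the class in which the vectors $a(\sigma)$ are pairwise at least $K$ apart. Every member of the class has its vector $a(\sigma)$ within $K$ of that of some member of $\mathcal P$. Given the latter, lemma 7(a) leaves $O(m)$ possible values of $t$. For each $t$ the centers $\alpha$ lie on a grid of spacing $1/d$, so $O(1)$ cubes are possible. It remains to show that $|\mathcal P|=O(N^{d-1})$.

Suppose $V\le N^2$. By (11), the disjoint open unit balls about the vectors $a(\sigma)$ of $\mathcal P$ lie in a shell $\{y:|y|^2=V+O(N)\}$. As $d\ge2$, this shell has volume $O(N\cdot N^{d-2})$, which gives the bound.

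Suppose $V>N^2$. For each member of $\mathcal P$, let $\bar a$ be a point nearest to $a(\sigma)$ on the sphere of radius $\sqrt V$. Choose $\kappa\ge0$ so that $Z=\Psi(\sigma)+\kappa\bar a$ has length exactly $2n$. For two members,

$$\langle\bar a-\bar a',\ \kappa\bar a-\kappa'\bar a'\rangle=(\kappa+\kappa')\big(V-\langle\bar a,\bar a'\rangle\big)\ge0 .$$

Lemma 8, with $g'=\bar a-\bar a'$, now gives $\langle g',Z-Z'\rangle\ge cm|g|$. Since $|g'|\le2|g|$, we have $|Z-Z'|\ge cm/2$. A sphere of radius $2n$ in $\mathbb{R}^d$ holds only $O(N^{d-1})$ points so separated. □

## 3.4 Exact deterministic algorithm for 2-partitions

**Theorem 10** *Fix $d\ge2$. Given $n$ distinct points in $\mathbb{R}^d$ of spread $\Delta$, the algorithm of section 2.2 finds a partition minimizing $\phi(S,\bar S)$. Its runtime is $O(n^d\log^dn\,\log(n\Delta))$ if $d\ge3$, and $O(n^2\log^3n\,\log(n\Delta))$ if $d=2$.*

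**Proof:** The roots have scale $O(n\cdot\operatorname{diam}T)$. By lemma 4, a survivor of scale $s$ requires two distinct points within distance $O(s)$ of each other. So the search ends after $O(\log(n\Delta))$ scales, and its output is optimal by lemma 2.

By propositions 6 and 9, the lists of the survivors of one scale have total length

$$O\Big(n\sum_{m=1,2,4,\dots;\ m\le n}m\,(n/m)^{d-1}\Big).$$

This is $O(n^d)$ for $d\ge3$, and $O(n^2\log n)$ for $d=2$. Each list is inherited by $2^d$ children, and each child spends $O(\log^dn)$ time per listed point. The roots take time $O(n^2\log^dn)$. Finally, the output is recovered in linear time, as the top partition at the recorded center. □

Every optimal partition is recorded at a root or at a child of a survivor. Hence:

**Corollary 11** *The number of optimal 2-partitions is $O(n^d\log(n\Delta))$ if $d\ge3$, and $O(n^2\log n\,\log(n\Delta))$ if $d=2$.* □

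**Note 12** No general position assumption was made, so cospherical data need no special treatment. For $L$-bit integer coordinates, every number computed has $O(L+\log n)$ bits.

# 4 Examples

## 4.1 Large antichains

The next theorem shows that, for $d\ge3$, incomparability alone cannot save any fixed power of $n$.

**Theorem 13** *For every fixed $d\ge3$ there are sets of $n$ points in $\mathbb{R}^d$ from which balls cut out $n^{d+1-o(1)}$ subsets, none containing another.*

**Proof:** Pinchasi and Rote [13] proved that there are $N$ points $(u_i,h_i)$ in the plane from which halfplanes cut out an antichain of size $N^{2-o(1)}$. We may assume that the bounding lines are not vertical and avoid the points. After a reflection, at least half of the halfplanes have the form $h+\beta+\gamma u>0$, and we keep only these. A translation and a shear make every $u_i$ positive and every $\gamma$ negative.

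We form the product of two copies of this antichain with $d-3$ antichains of size $N$. Choose two of the halfplanes, $(\beta,\gamma)$ and $(\beta',\gamma')$, and integers $l_3,\dots,l_{d-1}\in\{1,\dots,N\}$. For small $\eta>0$ and $y\in\mathbb{R}^{d-1}$ put

$$P(y)=\eta^3\beta+\eta\gamma\,y_1+\beta'y_2+\gamma'|y|^2+\eta^{-1}\sum_{k=3}^{d-1}(l_k+\tfrac12)\,y_k .$$

Consider the following pairs $(y,h)$, for $1\le i\le N$ and $3\le k\le d-1$.

| $(y,h)$ | $h+P(y)$, as $\eta\to0$ with $N$ fixed |
|---|---|
| $(\eta^2u_ie_1,\ \eta^3h_i)$ | $\eta^3(h_i+\beta+\gamma u_i+o(1))$ |
| $(u_ie_2,\ u_ih_i)$ | $u_i(h_i+\beta'+\gamma'u_i)+o(1)$ |
| $(\pm e_k,\ \mp i/\eta)$ | $\pm\eta^{-1}(l_k+\frac12-i+o(1))$ |

For small $\eta$, the pairs with $h+P(y)>0$ reproduce the two chosen planar sets in the first two rows. For each $k$, they include an $N$-element subset of the third row that determines $l_k$. These subsets therefore form a product of antichains on disjoint ground sets. That product is an antichain, of size $N^{4-o(1)}N^{d-3}$.

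Finally, replace each pair by the point $x=(y,\epsilon h)\in\mathbb{R}^d$. Since $\gamma'<0$, the region $x_d+\epsilon P(y)+\epsilon\gamma'x_d^2>0$ is a ball. For small $\epsilon$ it contains exactly the points with $h+P(y)>0$. The number of points is $(2d-4)N$. □

## 4.2 Many stable partitions

**Theorem 14** *For every $d\ge2$ and $\varepsilon>0$ there are arbitrarily large sets of $n$ points in $\mathbb{R}^d$, of spread $O(n^3)$, that have at least $n^{d-\varepsilon}$ distinct 2-stable partitions.*

The construction uses two heavy masses, with light points placed along circular arcs between them. The light points are spaced so that the objective is almost constant on a $d$-dimensional family of spheres. A small periodic ripple then creates a local optimum in each period. The proof is in the appendix.

# 5 Discussion

The saving in theorem 10 comes from comparing nearly optimal partitions with one another. Inequality (8) mixes two partitions in arbitrary proportions, point by point, and this is legitimate only because both are close to the global optimum. We have therefore not bounded the number of 2-stable partitions from above. Likewise, theorem 14 limits only those algorithms that examine all 2-stable partitions. It is not a lower bound for the problem itself.

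The $O(n^{d+1})$ algorithm of [14] retains two advantages. Its runtime does not depend on the spread, and it accepts arbitrary point weights. Ours is the faster when $\log\Delta\le n^{1-\varepsilon}$. We use unit weights in an essential way, since $|\Psi|$ is bounded by the total weight.

We have not treated three or more clusters. Different pairs of clusters then have different anchors, and the multiplier $\omega^\lambda$ serves only one anchor at a time. Repeated optimal bisection is no substitute. On the line, take single points at $0$ and $1$, and $M^2$ points at each of $-M^{-1/2}$ and $1+M^{-1/2}$. For large $M$ the optimal 2-partition cuts at $1/2$, and every refinement of it into three clusters costs at least $M$. Yet there is a 3-partition of cost $1$.

# 6 Appendix: proof of theorem 14

Here constants may depend also on $\varepsilon$. Fix $0<\delta<\min\{1/2,\varepsilon/d\}$ and an even integer $E\ge2/\delta$. Let $N$ be large, and put $r=N^{-\delta}$ and $\eta=(\log N)/N$.

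We use the classical lifting $\zeta(x)=(x,(|x|^2-1)/2)\in\mathbb{R}^{d+1}$. Since $|\zeta(x)|=(|x|^2+1)/2$, equation (1) becomes

$$Q(\sigma)=\Big|\sum_x\sigma_x\zeta(x)\Big|^2-\Big(\sum_x\sigma_x|\zeta(x)|\Big)^2 . \tag{12}$$

A vector of $\mathbb{R}^{d+1}$ is a lifted point exactly when its length exceeds its last coordinate by $1$.

*A sum of functions of one variable.* Let $\Gamma$ be a set of $E+1$ reals, symmetric about $0$ and of mean square $1$. Let $\mathcal N=\{1\}\times\Gamma^{d-1}$. For $u\in\mathbb{R}^d$, the mean of $\langle\nu,u\rangle^2$ over $\nu\in\mathcal N$ is $|u|^2$.

No nonzero form of degree $i\le E$ vanishes on $\mathcal N$. Dually, the powers $\langle\nu,u\rangle^i$ span the forms of degree $i$. Hence the Taylor polynomial of degree $E$ of $\sqrt{1+|u|^2}-1$ can be written as $\sum_\nu P_\nu(\langle\nu,u\rangle)$, with even polynomials $P_\nu(y)=y^2/(2|\mathcal N|)+O(y^4)$.

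Choose a basis $\mathcal N_0\subseteq\mathcal N$ of $\mathbb{R}^d$, and let

$$\Pi(u)=\frac{\eta^2}{2|\mathcal N|}\sum_{\nu\in\mathcal N_0}\Big(1-\cos\frac{\langle\nu,u\rangle}{\eta}\Big).$$

The zero set $\Lambda$ of $\Pi$ is $\eta$ times a fixed lattice. Moreover $\Pi(u)$ is at least a positive constant times $\operatorname{dist}(u,\Lambda)^2$.

Subtract the terms of $\Pi$ from the corresponding $P_\nu$, and then halve all the functions. We obtain even functions $H_\nu$ with $H_\nu(0)=0$. On a fixed interval about $0$ their second derivatives lie between two positive constants. For $|u|=O(r)$,

$$1+2\sum_\nu H_\nu(\langle\nu,u\rangle)=\sqrt{1+|u|^2}-\Pi(u)+O(N^{-2}). \tag{13}$$

*The points.* For each $\nu\in\mathcal N$ and each sign $e=\pm1$, let

$$w(y)=\Big(\sqrt{y^2+|\nu|^2}-e\nu_d\Big)^{-1}.$$

Because $\nu_1=1$ and $d\ge2$, this lies between positive constants for $|y|\le1$.

Choose $0=y_0<y_1<\cdots$, stopping at the first value beyond $r$, so that

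$$H_\nu'(y_i)-H_\nu'(y_{i-1})=2w(c_i)/N .$$

Here $c_i\in(y_{i-1},y_i)$ is where the tangents to $H_\nu$ at $y_{i-1}$ and $y_i$ meet. Such $y_i$ exist by the intermediate value theorem, and $y_i-y_{i-1}=\Theta(1/N)$. The maximum of the tangents at all the points $\pm y_i$ is

$$H_{\nu,e}(y)=\frac1N\sum_{c\in\{\pm c_i\}}w(c)\,(|y-c|-|c|).$$

It is at most $H_\nu$ on the fixed interval, and at least $H_\nu-O(N^{-2})$ on $[-r,r]$.

For each $\nu$, $e$ and $c$, create a *light* point $x$ with $\zeta(x)=e\,w(c)\,(-c,\nu)$. There are $O(rN)$ light points. They are bounded, and have $x_1=O(r)$. Also put $N$ *heavy* points at each of $\pm\xi e_1$, where

$$2\xi=1-\frac1N\sum_{\nu,e,c}w(c)\,|c|=1-O(r^2).$$

Thus $n=2N+O(rN)$.

*The value of a partition.* Call $\sigma$ *proper* if it is $1$ on the heavy points at $\xi e_1$ and $-1$ on those at $-\xi e_1$. For proper $\sigma$ write

$$Y(\sigma)=\frac1N\sum_x\sigma_x\zeta(x)=Y_0\cdot(1,u(\sigma)).$$

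Then $Y_0=1+O(r^2)$ and $|u(\sigma)|=O(r)$. By construction, for every $u$,

$$\max_{\sigma\text{ proper}}\langle Y(\sigma),(1,u)\rangle=1+\sum_{\nu,e}H_{\nu,e}(\langle\nu,u\rangle). \tag{14}$$

Taking $u=u(\sigma)$, and using (12) and (13), we find that every proper $\sigma$ satisfies

$$N^{-2}Q(\sigma)\le|Y(\sigma)|^2\le1-\tfrac12\Pi(u(\sigma))+O(N^{-2}). \tag{15}$$

Now let $u_0\in\Lambda$ satisfy $|\langle\nu,u_0\rangle|\le r$ for all $\nu$. There are $\Theta((r/\eta)^d)$ such lattice points. Let $\sigma$ attain the maximum in (14) at $u_0$. Then the component of $Y(\sigma)$ in the direction of $(1,u_0)$ is at least $1-O(N^{-2})$. Together with (15), this gives $|u(\sigma)-u_0|=O(1/N)$.

Consider $N^{-1}\sum_x\sigma_x|\zeta(x)|$ for this $\sigma$. The heavy points cancel. The light points belonging to $(\nu,e)$ contribute a Riemann sum of mesh $O(1/N)$, equal to

$$\frac e2\int_{-r}^{r}\operatorname{sign}(\langle\nu,u_0\rangle-y)\,\sqrt{y^2+|\nu|^2}\;H_\nu''(y)\,dy+O(1/N).$$

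The integrals for $e=1$ and $e=-1$ cancel. So (12) gives $Q(\sigma)\ge N^2-O(1)$.

*Local search.* Move each point by $O(N^{-2})$, so that the points become distinct members of the grid $N^{-3}\mathbb{Z}^d$. The spread is now $O(n^3)$, and each value of $Q$ has changed by $O(1)$. We continue to define $u(\cdot)$ by the unperturbed points. Starting from the partition just constructed, make improving moves of one or two points until a 2-stable partition is reached.

In a proper partition, $t$ and $b$ are $O(rN)$, and $a=Ne_1+O(rN)$. So $\sigma_xf_\sigma(x)$ is $N(1+O(r))$ at the heavy points and $O(rN)$ at the light ones. By (3), no improving move involves a heavy point. The partition therefore remains proper, with $Q\ge N^2-O(1)$.

By (15), $u(\sigma)$ remains within $O(1/N)$ of $\Lambda$. One move changes it by $O(1/N)$, whereas the points of $\Lambda$ are $\Omega((\log N)/N)$ apart. Hence it remains within $O(1/N)$ of $u_0$. Distinct choices of $u_0$ thus lead to distinct 2-stable partitions. Their number is $\Omega(N^{d-d\delta}/\log^dN)$, which exceeds $n^{d-\varepsilon}$ for large $N$. □
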